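\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem Statement}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}

\begin{document}
\title{An Order Barrier for Self-Triggered Control of Nonlinear Systems with Polytopic Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust self-triggered controller has to predict the worst-case value of a triggering function. Without disturbances, closed-form predictions of every order of accuracy exist. We determine the highest possible order when a measurable disturbance enters affinely and ranges over a polytope: it is four if the polytope is an interval, and two if its dimension is at least two. Here ``closed-form'' means definable in an o-minimal structure, and accuracy is uniform in the state. We give safe formulas of these orders, in terms of Lie derivatives, for all smooth systems. We also exhibit an open set of polynomial systems for which no formula attains the next order. General algorithms meet a related obstruction. For one fixed polynomial system with a scalar disturbance and a strictly increasing triggering function, membership in an isochronous manifold is undecidable, and computing $k$ digits of the worst-case inter-sampling time is PSPACE-complete. Without disturbances, the corresponding computation takes polynomial time.
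\end{abstract}

\section{Introduction}
Control loops that share a network should transmit only when they need to. Event-triggered control (ETC) monitors a triggering function and samples when it reaches zero. Self-triggered control (STC) dispenses with the monitoring: at each sample it computes a time before which the triggering function cannot reach zero \cite{intro}. The efficiency of STC thus rests on the accuracy of a prediction.

For unperturbed nonlinear systems, Anta and Tabuada based this prediction on homogeneity and on \emph{isochronous manifolds}, the level sets of the inter-sampling time \cite{tosample,isochrony}. Delimpaltadakis and Mazo inner-approximated these manifolds by formulas that may use any number of Lie derivatives, and obtained region-based STC \cite{tac}. In \cite{source} they extended the method to perturbed and uncertain systems by means of differential inclusions (DIs); see \cite{tiberi,dibenedetto,liu} for other robust schemes. The extension uses only the first derivative of the triggering function, since the disturbance need not be differentiable. This raises the question of how much of the higher-order theory survives disturbances.

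We answer it for disturbances that enter affinely and range over a polytope $\Delta$. Say that a prediction has order $p$ if its error at time $t$ is $O(t^{p+1})$, uniformly over a compact set of states. The highest order that closed-form predictions attain for all polynomial systems is
\begin{equation}\label{pstar}
p^\star=\begin{cases}\infty,&\dim\Delta=0,\\ 4,&\dim\Delta=1,\\ 2,&\dim\Delta\ge2.\end{cases}
\end{equation}
We understand ``closed-form'' broadly, as definable in an o-minimal structure. This covers finite combinations of algebraic operations, exponentials, root finding and finite-dimensional optimization, as well as exact solutions of analytic differential equations on compact sets. The barrier applies even to formulas tailored to one particular system.

One may give up formulas and ask for an algorithm. We show that one scalar disturbance raises the complexity of computing inter-sampling times from polynomial time to PSPACE-complete. It also makes the exact test of a proposed sampling time undecidable. Both statements concern a fixed polynomial system, a bounded horizon, and a triggering function that crosses zero transversally.

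Several earlier results are related. Set-valued discretizations on a fixed grid are known to saturate at second order \cite{veliov}, whereas schemes of any order exist if the sets of iterated integrals of the input are taken as given \cite{grune}. We determine when the support functions of those sets have closed forms. Optimal inputs may switch infinitely often, as in Fuller's problem, whose cost consists of iterated integrals of length at most five \cite{zelikin}. Reachable sets may also fail to be subanalytic \cite{loj}. Thus irregularity as such is classical; to our knowledge, the sharp thresholds \eqref{pstar} are new. Our fourth-order result uses second variations of switching times, in the spirit of \cite{sussmann,agrachev}.

Simulation of machines by piecewise constant velocities comes from the theory of hybrid systems \cite{amp}, where it has also been carried out in bounded time \cite{brihaye}. Polynomial differential equations can simulate machines too \cite{graca,bournez}, but on a fixed compact set and horizon they are solvable in polynomial time \cite{bgp}. Kawamura proved PSPACE-completeness for equations that are only Lipschitz \cite{kawamura}. Our system is polynomial and has no discrete transitions. The computation is performed by the worst-case disturbance.

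In summary, for affine polytopic disturbances we:
\begin{itemize}
\item construct safe STC formulas of order two, and of order four when the disturbance is scalar,
\item prove that no formula has higher order, on an open set of polynomial systems,
\item and prove undecidability and PSPACE-completeness for the worst-case inter-sampling times of a fixed polynomial system.
\end{itemize}

\section{Notation and Preliminaries}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, the $\ell^1$ norm is $|\cdot|_1$, and $L_f\phi=\frac{\partial\phi}{\partial\xi}f$. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Perturbed Event-Triggered Systems}
Let $\zeta\in\R^n$ be the state, $x$ its last sample, $\varepsilon=x-\zeta$ the measurement error, and $\xi=(\zeta,\varepsilon)$. With time counted from the last sample, the closed loop is
\begin{equation}\label{sys}
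\dot\xi=F_{d(t)}(\xi):=f_0(\xi)+\sum_{i=1}^m d_i(t)f_i(\xi),\qquad \xi(0)=(x,0),
\end{equation}
where $d$ is measurable with values in $\Delta\subset\R^m$. Given a triggering function $\phi$, its worst-case value and the worst-case inter-sampling time \cite{source} are
\[
V(x,t)=\sup_d\phi(\xi(t)),\qquad \tau(x)=\inf\{t>0:V(x,t)\ge0\}.
\]
The isochronous manifolds are the sets $M_t=\{x:\tau(x)=t\}$. To vary the triggering threshold, we also write
\[
\tau(x,\sigma)=\inf\{t>0:V(x,t)-\phi(x,0)\ge\sigma\}.
\]

\subsection{Iterated Integrals}
Put $d_0\equiv1$. For a word $w=i_1\dots i_k$ over $\{0,\dots,m\}$, of length $|w|=k$, let
\[
I_w(t)=\int_{0<t_1<\dots<t_k<t}d_{i_1}(t_1)\cdots d_{i_k}(t_k)\,dt_1\cdots dt_k,\qquad L_w=L_{f_{i_1}}\cdots L_{f_{i_k}},
\]
with $I_\emptyset=1$. Let $\Pol_p$ be the span of the $I_w$ with $|w|\le p$. We use three standard facts \cite{fliess}. First, $\Pol_p\Pol_q\subseteq\Pol_{p+q}$, by the product rule. Second, the integral of an element of $\Pol_p$ times an affine function of $d$ lies in $\Pol_{p+1}$. Third, by induction on $|w|$, $I_w(t)$ is weak-$*$ continuous on bounded sets of disturbances. In particular, its linear combinations attain their extrema when $\Delta$ is compact and convex.

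\subsection{Tame Functions}
An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$ with the following properties \cite{dries}. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\R$ are finite unions of points and intervals.

\begin{definition}
A set is \emph{tame} if it belongs to some o-minimal structure. A function is tame if its graph is.
\end{definition}

Whatever is defined from members of one structure by arithmetic, inequalities and quantifiers over real variables belongs to that structure. This includes suprema, infima and limits.

The semialgebraic sets form an o-minimal structure. So does $\R_{\mathrm{an,exp}}$, which is generated by the exponential and by all restrictions of analytic functions to compact boxes \cite{miller}. We also use the following theorem \cite{clr}: the area of the members of a semialgebraic family of bounded planar sets, as a function of the parameter, belongs to $\R_{\mathrm{an,exp}}$.

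\section{Problem Statement}
\begin{assumption}\label{ass}
Unless stated otherwise:
\begin{enumerate}
\item $\Delta$ is a compact convex polytope of dimension $m\ge0$.
\item The $f_i$ and $\phi$ are smooth.
\item $K\subset\R^n$ is compact, $\phi(x,0)<0$ on $K$, and all solutions with $x\in K$ remain in a compact set $\Xi$ during $[0,T]$, where $T>0$.
\end{enumerate}
\end{assumption}
Taking $\dim\Delta=m$ is no restriction, since $d$ can be reparametrized affinely. A system is called \emph{polynomial} if the $f_i$ and $\phi$ are polynomial.

\begin{definition}
A function $\mu$ is a \emph{bound of order $p$} if $V\le\mu\le V+Ct^{p+1}$ on $K\times[0,T]$.
\end{definition}

\begin{problem}
Given $\Delta$, find the largest $p$ for which every polynomial system has a tame bound of order $p$. Furthermore, determine the complexity of computing $\tau$.
\end{problem}

\section{Overview of \cite{source}}
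Region-based STC starts from times $\tau_1<\dots<\tau_q$. It seeks regions $\mathcal R_i$ on which $\tau_i\le\tau(x)$, and waits for $\tau_i$ whenever the sample lies in $\mathcal R_i$.

In \cite{source}, the DI associated with \eqref{sys} is made homogeneous with an auxiliary variable. Constants are then found such that $\dot\phi\le\delta_0\phi+\delta_1$ for all disturbance values. Integration gives a function $\mu(x,t)$ that dominates $V$ until the triggering time, and the sets $\{\mu(\cdot,\tau_i)=0\}$ delimit the regions. This $\mu$ is built from powers, exponentials and the triggering function, so it is tame for polynomial data. The gap $\mu-V$ determines how far the regions are from the ideal ones.

\section{Reduction to Iterated Integrals}
Although $d$ cannot be differentiated, $\phi(\xi(t))$ can be expanded in its iterated integrals. For a vector $c=(c_w)_{1\le|w|\le p}$, define
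\[
S_p(c,t)=\max_d\sum_{1\le|w|\le p}c_wI_w(t),\qquad \Lambda_p(x)=\big(L_w\phi(x,0)\big)_{1\le|w|\le p}.
\]
The continuous function $S_p$ depends on $\Delta$ only. Let $e_0$ be the unit vector of the one-letter word $0$, and let $(D_rc)_w=r^{p-|w|}c_w$. Since $I_0(t)=t$, rescaling time gives, for $\lambda,r>0$,
\begin{equation}\label{scale}
S_p(e_0+c,t)=t+S_p(c,t),\qquad S_p(\lambda D_rc,rt)=\lambda r^pS_p(c,t).
\end{equation}
The next lemma is the Chen--Fliess expansion \cite{fliess,grune}, maximized over $d$.

\begin{lemma}\label{taylor}
Let $(p+1)!\,C_p$ bound $|L_{F_{v_0}}\cdots L_{F_{v_p}}\phi|$ on $\Xi$, for all vertices $v_0,\dots,v_p$ of $\Delta$. Then, on $K\times[0,T]$,
\[
|V(x,t)-\phi(x,0)-S_p(\Lambda_p(x),t)|\le C_pt^{p+1}.
\]
\end{lemma}
\begin{proof}
Apply $g(\xi(t))=g(\xi(0))+\int_0^tL_{F_{d(s)}}g(\xi(s))\,ds$ repeatedly, $p+1$ times. The remainder is an integral over a simplex of volume $t^{p+1}/(p+1)!$. Its integrand is affine in each of the $p+1$ disturbance values, so it is bounded by its values at vertices.
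\end{proof}

The problem therefore reduces to the tameness of $S_p$, which the following theorem settles.

\begin{theorem}\label{universal}
The function $S_p$ is tame if and only if $p\le p^\star$, with $p^\star$ as in \eqref{pstar}. For $m=0$ it is a polynomial. For $m\ge1$ the following hold.
\begin{enumerate}
\item $S_2$ is semialgebraic, and is attained by a disturbance that takes only vertex values, each on a single interval.
\item If $m=1$, then $S_4$ belongs to $\R_{\mathrm{an,exp}}$.
\item If $m=1$, then $S_5$ is not tame. If $m\ge2$, then $S_3$ is not tame.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Item 1 gives the formula
\begin{equation}\label{second}
S_2(\Lambda_2(x),t)=\max\Big\{\sum_js_ja_{v_j}+\frac12\sum_js_j^2b_{v_jv_j}+\sum_{j<k}s_js_kb_{v_jv_k}\Big\},
\end{equation}
where $a_v=L_{F_v}\phi(x,0)$ and $b_{vv'}=L_{F_v}L_{F_{v'}}\phi(x,0)$. The maximum is over the orderings $v_1,v_2,\dots$ of the vertices and over durations $s_j\ge0$ with sum $t$.

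For item 2, we show that the primitive of some worst-case disturbance consists of a bounded number of segments and conic arcs. For item 3, we show that one further order suffices to force the disturbance around a cycle of prescribed size. The worst-case value then detects whether a whole number of cycles fits into the horizon, which a tame function cannot do.

\section{Region-Based STC of Maximal Order}
\subsection{Construction}
For a finite $p\le p^\star$, define
\begin{align}
\mu(x,t)&=\phi(x,0)+S_p(\Lambda_p(x),t)+C_pt^{p+1},\label{mu}\\
\tau^\downarrow(x)&=\min\big(\{T\}\cup\{t\in[0,T]:\mu(x,t)\ge0\}\big).\nonumber
\end{align}

\begin{theorem}\label{design}
The function $\mu$ is a bound of order $p$, and $0<\tau^\downarrow\le\tau$ on $K$. For polynomial systems, $\mu$ and $\tau^\downarrow$ are tame. If $\dot\phi\ge\gamma>0$ along all solutions from $x$ and $\tau(x)\le T$, then
\[
\tau(x)-\tau^\downarrow(x)\le\frac{2C_p}{\gamma}\,\tau(x)^{p+1}.
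\]
\end{theorem}
\begin{proof}
Lemma \ref{taylor} gives $V\le\mu\le V+2C_pt^{p+1}$. Since $\mu$ is continuous and $\mu(x,0)<0$, we get $0<\tau^\downarrow\le\tau$. Tameness follows from Theorem \ref{universal}. Under the last hypothesis $\mu(x,\tau^\downarrow)\ge0$, so
\[
0=V(x,\tau)\ge V(x,\tau^\downarrow)+\gamma(\tau-\tau^\downarrow)\ge-2C_p\tau^{p+1}+\gamma(\tau-\tau^\downarrow).\qedhere
\]
\end{proof}

Consequently, the sets $\mathcal R_i=\{x\in K:\tau_i\le\tau^\downarrow(x)<\tau_{i+1}\}$, with $\tau_{q+1}=\infty$, define a safe region-based STC scheme.

\subsection{The Order Barrier}
\begin{theorem}\label{barrier}
Let $m\ge1$ and $p=p^\star+1$. Consider a polynomial system and a closed ball $K$ such that $\Lambda_p(K)$ contains a neighbourhood of $e_0$. Then:
\begin{enumerate}
\item no tame $\mu$ satisfies $\sup_{x\in K}|\mu(x,t)-V(x,t)|=o(t^p)$ as $t\downarrow0$;
\item no tame $\hat\tau$ satisfies $\sup_{x\in K}|\hat\tau(x,\sigma)-\tau(x,\sigma)|=o(\sigma^p)$ as $\sigma\downarrow0$.
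\end{enumerate}
For $n=\sum_{k=0}^p(m+1)^k$ and any bound $D\ge1$ on the degrees of the $f_i$ and $\phi$, the hypothesis holds on a nonempty open set of systems.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The open set is a neighbourhood of the uncertain linear system with states $\zeta_w$, $0\le|w|\le p$, given by
\begin{equation}\label{free}
\dot\zeta_w=\sum_{i=0}^md_i\zeta_{iw}\quad(|w|<p),\qquad\dot\zeta_w=0\quad(|w|=p),\qquad\phi=-\varepsilon_\emptyset-1.
\end{equation}
Here $K$ is the unit ball centred at the point with $\zeta_0=1$ and all other coordinates zero. Theorems \ref{design} and \ref{barrier} together establish \eqref{pstar}. The barrier does not require the approximation to be safe.

\begin{remark}
The barrier at order three also holds when $\Delta$ is a Euclidean unit ball of dimension at least two. Put $y=(1,0)+\int(d_1,d_2)$ and consider
\[
\int_0^t\big(1+|y|^2-2y_1d_2+2y_2d_1\big)\,ds+|y(t)-y(0)|^2\in\Pol_3.
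\]
The integrand is at least $(1-|y|)^2$, and vanishes only for counterclockwise motion on the unit circle at unit speed. So the minimum over $d$ is zero exactly when $t$ is a multiple of $2\pi$. Hence $S_3$ is not tame, and the proof of Theorem \ref{barrier} applies.
\end{remark}

\section{Computing Worst-Case Inter-Sampling Times}
Call a polynomial system \emph{regular} if its coefficients and the vertices of $\Delta$ are rational, $\tau\le T$ on $K$, and $\dot\phi\ge\gamma>0$ along all solutions from $K$ during $[0,T]$. The last condition excludes difficulties caused by grazing trajectories.

For a fixed system, the \emph{evaluation problem} is to compute $\tau(x)$ within $2^{-k}$, given a rational $x\in K$ and $k$ in unary.

\begin{proposition}\label{upper}
For every regular system, the evaluation problem is solvable in polynomial space. If $m=0$, it is solvable in polynomial time.
\end{proposition}
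\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}\label{hard}
There is a regular system with $\Delta=[-1,1]$, constant $f_1$ and affine $\phi$, for which:
\begin{enumerate}
\item given a rational $x\in K$, it is undecidable whether $x\in M_1$, and also whether $\tau(x)\ge1$;
\item the evaluation problem is PSPACE-hard under polynomial-time reductions.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

In particular, exact reachability of a half-space in bounded time is undecidable for polynomial systems with one bounded input: the inequality $\tau(x)<1$ says that $\{\phi>0\}$ is reachable by time $1$.

Expressions containing the integer part, or an unrestricted sine, need not be tame. With sufficiently many disturbances, allowing them is unlikely to help.

\begin{theorem}\label{third}
There is $m_0$ such that the following holds for $\Delta=[0,1]^m$ with $m\ge m_0$. Suppose that system \eqref{free} with $p=3$ has a bound of order three that can be evaluated at rational points, to $k$ digits, in polynomial time. Then $\mathrm{P}=\mathrm{PSPACE}$.
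\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

In contrast, for a fixed polynomial system with rational data, the second-order bound \eqref{mu} with a rational $C_2$ is a fixed semialgebraic function. Bisection evaluates it in polynomial time.

\section{Example}
The barrier already appears with four states and quadratic nonlinearities. Let $\Delta$ be the triangle $\{d\in\R^3:d\ge0,\ d_1+d_2+d_3=1\}$, and consider
\begin{align*}
\dot\zeta_1&=d_1-d_3,\qquad\dot\zeta_2=d_2-d_3,\qquad\dot\zeta_3=0,\\
\dot\zeta_4&=\upsilon+\zeta_2^2d_1+(\zeta_1-\zeta_3)^2d_2+(\zeta_1-\zeta_2)^2d_3+2\zeta_3(\zeta_1\dot\zeta_1+\zeta_2\dot\zeta_2).
\end{align*}
The feedback is $\upsilon=-x_4$, and the triggering function is $\phi=\varepsilon_4-\sigma$ with $\sigma>0$. For $x_\omega=(0,0,\omega,1)$ with $\omega>0$, rescaling gives
\[
V(x_\omega,t)=t-\sigma-\omega^3e(t/\omega),
\]
where, with $A=\int(d_1-d_3)$ and $B=\int(d_2-d_3)$,
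\[
e(s)=\min_d\Big\{\int_0^s\big(B^2d_1+(A-1)^2d_2+(A-B)^2d_3\big)\,dt+A(s)^2+B(s)^2\Big\}.
\]
We have $e\ge0$. By Lemma \ref{triangle} in the Appendix, $e(s)=0$ exactly when $s$ is a multiple of three. Therefore
\[
x_\omega\in M_\sigma\iff\omega\in\{\sigma/3,\ \sigma/6,\ \sigma/9,\dots\}.
\]
Thus an isochronous manifold meets a segment in infinitely many isolated points.

Now suppose that $\mu-V=o(t^3)$ uniformly for $0<\omega\le1$. Then
\[
e(s)=\lim_{\omega\downarrow0}\omega^{-3}\big(\omega s-\sigma-\mu(x_\omega,\omega s)\big),
\]
so $\mu$ is not tame. Formulas \eqref{second} and \eqref{mu} achieve the error $O(t^3)$.

\section{Conclusions}
For affine polytopic disturbances, the first-order construction of \cite{source} can be replaced by formulas of order two, or of order four for a scalar disturbance. In general, no closed-form construction goes further. Moreover, one scalar disturbance can make isochronous manifolds undecidable and inter-sampling times PSPACE-complete to compute.

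These are worst-case statements. They do not exclude higher orders for special systems or on restricted sets of states, and the hard systems were designed without regard to closed-loop stability. It would be useful to find the barrier for particular triggering functions, and to decide whether $S_2$ is tame for Euclidean balls.

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{universal}, item 1]
Vertex-valued step functions are weak-$*$ dense among all disturbances. On such a function, the objective is the expression in braces in \eqref{second}, except that vertices may repeat. Here $a_v$ and $b_{vv'}$ are linear functions of $c$.

Suppose that $v_j=v_k=v$ with $j<k$, and put $\Gamma=\sum_{j<l<k}s_l(b_{v_lv}-b_{vv_l})$. Moving block $j$ next to block $k$ changes the objective by $s_j\Gamma$. Moving block $k$ next to block $j$ changes it by $-s_k\Gamma$. One of these moves merges two blocks without loss.

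Repeating this removes all repetitions. Hence $S_2$ is the maximum of finitely many polynomials over a simplex, and is semialgebraic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}, item 2]
An affine change of $d$ induces a linear change of $c$. Using also \eqref{scale}, we may take $\Delta=[-1,1]$ and $t=1$. Let $y=\int d$, an arbitrary $1$-Lipschitz function with $y(0)=0$, and let $z=\int y$.

\emph{Step 1: the objective.} Put $J_{ab}(t)=\int_0^ts^ay^b\,ds$, and let $P$ stand for polynomials in $(t,y)$. By integration by parts, each of $\int P\,dt$, $\int P\,dy$ and $\int J_{ab}\,dP-J_{ab}P$ is a polynomial plus a linear combination of the $J$'s.

Now $\Pol_2$ is spanned by polynomials and $z=J_{01}$. Hence $\Pol_3$ lies in the span of polynomials, the $J_{ab}$, $tz$ and $yz$. In one more integration, the only terms not covered above have the form $\int z\,dG$ with $G=P+\lambda z\in\Pol_2$. They equal $\int z\,dP+\lambda z^2/2$.

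Give $t$ and $y$ weight one, and $J_{ab}$ weight $a+b+1$. Each integration adds one to the weight, so only $a+b\le3$ occurs. The objective is therefore
\[
J(y)=\int_0^1Q(s,y(s),y(1))\,ds+\beta z(1)^2,
\]
where $Q$ is a polynomial of total degree at most three in its first two arguments. Both $Q$ and $\beta$ depend linearly on $c$.

\emph{Step 2: first variation.} Fix a maximizer $y$. Let $q(s,\cdot)=\partial_2Q(s,\cdot,y(1))+2\beta z(1)$. This is a polynomial of degree at most two in the $(s,y)$-plane, so $q^\pm=q_s\pm q_y$ are affine.

The first variation of $J$ is $\int_0^1\psi\,\delta\dot y$, for a function $\psi$ with Lipschitz derivative $\dot\psi=-q(s,y(s))$. The feasible set is convex, so $\dot y=\operatorname{sign}\psi$ almost everywhere on $\{\psi\ne0\}$. For variations with $\delta y(1)=0$,
\begin{equation}\label{variation}
J(y+\delta y)-J(y)=\int\psi\,\delta\dot y+\frac12\int q_y\,\delta y^2+\beta\Big(\int\delta y\Big)^2+O(\|\delta y\|_\infty^3).
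\end{equation}

Call the components of $\{\psi\ne0\}$ \emph{arcs}, positive or negative according to the sign of $\psi$. On an arc, $y$ is affine, so $\psi$ is a nonzero polynomial of degree at most three.

An arc is \emph{inner} if its closure meets neither $\{0,1\}$ nor the closure of an arc with an endpoint in $\{0,1\}$. At most four arcs are not inner. Both endpoints of an inner arc are zeros of $\psi$. At least one is simple, and the other is at most double. Thus every inner arc is adjacent to an arc of the opposite sign.

\emph{Step 3: shifting an inner arc.} Let $(a,b)$ be an inner arc, and let $h$ be small, of either sign. We claim that there is a feasible change $\delta\dot y$, of one sign and supported within $O(|h|)$ of $a$, such that
\begin{equation}\label{endpoint}
\int\delta\dot y=h,\qquad\int\psi\,\delta\dot y=-\tfrac14|\dot\psi(a)|h^2+O(|h|^3).
\end{equation}
The same claim holds at $b$. The cases are symmetric, so we treat the endpoint $a$ of a positive arc.

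If the zero is simple, move the switching time by $-h/2$. If it is double, then $\psi(s)=O((s-a)^2)$, so only feasibility is in question. For $h<0$, decrease $\dot y$ inside the arc. For $h>0$, it suffices to prove that
\[
\liminf_{\ell\downarrow0}\frac{D(\ell)}\ell>0,\qquad\text{where }D(\ell)=\int_{a-\ell}^a(1-\dot y).
\]

Suppose instead that $D(\ell_j)=o(\ell_j)$ for some $\ell_j\downarrow0$. At $(a,y(a))$ we have $q=0$ and $q^+=-2\kappa$ for some $\kappa>0$. On $[a-\ell_j,a]$, therefore, $q(s,y(s))=2\kappa(a-s)+o(\ell_j)$. It follows that $\psi(a-\ell_j)>0$ and $\dot\psi(a-\ell_j)<0$ for large $j$.

In a fixed neighbourhood of $a$, we have $\ddot\psi=-q^+>0$ wherever $\psi>0$. Hence $\psi$ stays positive to the left of $a-\ell_j$ in that neighbourhood. Letting $j\to\infty$, we find a positive arc that ends at $a$. On it, $y$ follows the same line as on $(a,b)$, so $\psi$ is the same positive multiple of $(s-a)^2(b-s)$. This cubic has no zero to the left of $a$, so that arc extends to $0$. This contradicts the assumption that $(a,b)$ is inner, and proves the claim.

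Apply \eqref{endpoint} with $h$ at $a$ and with $-h$ at $b$. Then $\delta y(1)=0$ and $\int\delta y=(b-a)h+O(h^2)$. The first two terms of \eqref{variation} sum to $\chi h^2+O(|h|^3)$, where
\[
\chi=\frac12\int_a^bq_y-\frac14\big(|\dot\psi(a)|+|\dot\psi(b)|\big).
\]

Suppose that two inner arcs with disjoint closures both had $\chi>0$. We could shift them in opposite directions so that $\int\delta y=O(h^2)$. By \eqref{variation}, this would increase $J$. Hence at most two inner arcs have $\chi>0$. Call the remaining inner arcs \emph{good}.

\emph{Step 4: counting arcs.} Evaluate $q^\pm$ at the midpoint of the graph of $y$ over an inner arc. For a positive arc,
\[
0<|\dot\psi(a)|+|\dot\psi(b)|=(b-a)q^+,\qquad\chi=-\tfrac14(b-a)q^-.
\]
For a negative arc, these two quantities are $-(b-a)q^-$ and $\frac14(b-a)q^+$. Therefore
\begin{equation}\label{signs}
q^+>0,\ q^-\ge0\ \text{ for good positive arcs},\qquad q^+\le0,\ q^-<0\ \text{ for good negative arcs}.
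\end{equation}

Suppose that three good arcs, not necessarily adjacent, have signs $+,-,+$ in this order. Let $P_1,P_2,P_3$ be their midpoints. The vectors $v=P_2-P_1$ and $v'=P_3-P_2$ are nonzero nonnegative combinations of $(1,1)$ and $(1,-1)$. By \eqref{signs},
\[
\big(\nabla q(P_2)-\nabla q(P_1)\big)\cdot v'<0<\big(\nabla q(P_3)-\nabla q(P_2)\big)\cdot v.
\]
Since $q$ is quadratic, both sides equal $v^\top(\nabla^2q)v'$, a contradiction. The pattern $-,+,-$ is excluded in the same way.

Hence there is at most one adjacent pair of good arcs of opposite signs. By Step 2, every other good arc is adjacent to one of the at most six arcs that are not good. So there are at most $2+12+6=20$ arcs.

\emph{Step 5: a finite parametrization.} The complement of the arcs has at most $21$ components. On each nondegenerate one, $\psi\equiv0$, so $q(s,y(s))=0$. Write $q=q_2y^2+q_1(s)y+q_0(s)$, and assume first that $q\not\equiv0$.

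If $q_2\ne0$, then $y$ is given by the quadratic formula. The branch can change only at the at most two zeros of the discriminant, unless the discriminant vanishes identically and the branches coincide. If $q_2=0$, then $q_1\not\equiv0$, and $y=-q_0/q_1$ except at one point at most.

If $q\equiv0$, then among paths with the given $y(1)$ the objective depends only on $z(1)$. Consider the paths with this endpoint and with successive slopes $-1,1,-1$. They interpolate continuously between the lowest and the highest feasible path. One of them has the same $z(1)$, and is also a maximizer.

In all cases, some maximizer consists of a bounded number of pieces given by these formulas. Such $1$-Lipschitz functions with $y(0)=0$ form a semialgebraic family that does not depend on $c$. By \cite{clr}, the integrals $J_{ab}(1)$ belong to $\R_{\mathrm{an,exp}}$ as functions of the parameters of the family. So do $J$ and its supremum over the family, which is $S_4(c,1)$.
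\end{proof}

\begin{lemma}\label{triangle}
Let $t>0$. There is a componentwise nondecreasing Lipschitz curve $X$ from $0$ to $(t,t,t)$ on which
\[
\Pi(X)=\int(X_2-X_3)^2dX_1+(X_1-X_3-1)^2dX_2+(X_1-X_2)^2dX_3
\]
vanishes if and only if $t$ is an integer.
\end{lemma}
\begin{proof}
For integer $t$, increase $X_1,X_2,X_3$ by one unit in turn, and repeat.

Conversely, let $\Pi(X)=0$. Parametrize $X$ by $X_1+X_2+X_3$, and put $(A,B)=(X_1-X_3,X_2-X_3)$. Almost everywhere, $X_1$ increases only on the line $B=0$, $X_2$ only on $A=1$, and $X_3$ only on $A=B$. Each of them moves $(A,B)$ along its own line in a fixed direction.

The three lines bound a triangle with a vertex at the origin. The time spent at its vertices has measure zero. Indeed, $(\dot A,\dot B)=0$ requires all three $X_i$ to increase, and at a vertex only two may do so.

Every excursion from the set of vertices either traverses a whole side or follows a ray and never returns. Since $(A,B)$ starts and ends at the origin, it makes a whole number of turns. Each turn increases $X_3$ by one.
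\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}, item 3]
Let $E\in\Pol_p$ have coefficients that are polynomial in some parameters. If $S_p$ is tame, then $\min_dE$ is a tame function of $t$ and of these parameters. In each case we use this to define an infinite discrete subset of $\R$, which is impossible.

Let $m=1$ and $\Delta=[-1,1]$. Put $y=-1+\int d$, $z=\int y$, and
\[
E=\int_0^t\big[(1+d)(2z-y^2+1)^2+(1-d)(2z+y^2-1)^2\big]ds+z(t)^2+(y(t)+1)^2\in\Pol_5.
\]
If $E=0$, then $(z,y)$ stays on the parabolas $2z=y^2-1$ and $2z=1-y^2$. They meet at $(0,\pm1)$, where the trajectory cannot rest because $\dot z\ne0$. Elsewhere, $d=1$ on the first parabola and $d=-1$ on the second.

A trajectory that enters an unbounded branch never returns. So it must run around the loop between the two intersection points, which takes time $4$. Conversely, whole turns give $E=0$. Hence $\{t>0:\min_dE=0\}=\{4,8,\dots\}$.

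Now let $m\ge2$, and choose two distinct facets of $\Delta$ that intersect. Their defining inequalities give affine functions $\alpha_1,\alpha_2\ge0$ on $\Delta$. After scaling, $(\alpha_1,\alpha_2)$ takes the values $(0,0)$, $(1,0)$ and $(0,1)$. For $\lambda>0$, put
\[
X=\Big(\lambda\!\int\alpha_1(d),\ \lambda\!\int\alpha_2(d),\ t\Big),\qquad E=\Pi(X)+|X(t)-(t,t,t)|^2\in\Pol_3.
\]
We claim that $\inf_{\lambda,d}E=0$ exactly when $t$ is an integer.

For integer $t$, in each unit interval use $(1,0)$ for time $1/\lambda$, then $(0,1)$ for time $1/\lambda$, and then $(0,0)$. This gives $E=O(1/\lambda)$.

Conversely, let $E\to0$ along a sequence. The curves $X$ are nondecreasing and their endpoints converge. After reparametrization at constant speed, a subsequence converges uniformly, with weak-$*$ convergent derivatives. The limit joins $0$ to $(t,t,t)$ and has $\Pi=0$. Lemma \ref{triangle} proves the claim.

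Finally, $S_p$ is a restriction of $S_{p+1}$. So items 1--3 imply the first assertion of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}]
For every $c$ in a small ball around zero and every $0<r\le1$, there is $x_r\in K$ with $\Lambda_p(x_r)=e_0+D_rc$. For any such choice, small $r$ and $0\le t\le2r$, Lemma \ref{taylor} and \eqref{scale} give
\[
V(x_r,t)-\phi(x_r,0)=t+r^pS_p(c,t/r)+O(r^{p+1}).
\]
It follows first that $\tau(x_r,r)=r+O(r^p)$. By continuity of $S_p$, it then follows that $\tau(x_r,r)=r-r^pS_p(c,1)+o(r^p)$.

A function $\mu$ or $\hat\tau$ as in the statement would therefore give, respectively,
\begin{equation}\label{recover}
S_p(c,1)=\lim_{r\downarrow0}\frac{\mu(x_r,r)-\phi(x_r,0)-r}{r^p},\qquad S_p(c,1)=\lim_{r\downarrow0}\frac{r-\hat\tau(x_r,r)}{r^p}.
\end{equation}
The limits are uniform in the choice of $x_r$, and the condition on $x_r$ is semialgebraic. Hence $S_p(\cdot,1)$ would be tame near zero. By \eqref{scale}, $S_p$ would be tame, contradicting Theorem \ref{universal}.

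For system \eqref{free}, we have $L_w\phi=\zeta_w$ for $1\le|w|\le p$. Thus $\Lambda_p$ is a coordinate projection that sends the centre of $K$ to $e_0$. Small changes of the coefficients perturb $\Lambda_p$ slightly in $C^1(K)$. By the inverse function theorem, $\Lambda_p(K)$ still contains a neighbourhood of $e_0$. Assumption \ref{ass} also continues to hold, for small $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Use Euler's method with step $h=2^{-j}$. Since \eqref{sys} is affine in $d$, replacing $d$ by its average over each step gives local error $O(h^2)$. The same holds if we round its convex weights on the vertices to multiples of $h$, and the state to multiples of $h^2$.

By Gronwall's inequality, every solution is within $O(h)$ of such a discrete path, and conversely. Consider the first time at which some discrete path reaches $\phi\ge0$, capped at $T$. Since $\dot\phi\ge\gamma$, this time is $\tau(x)+O(h)$.

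A discrete path can be guessed step by step, storing only the current state and a step counter. By Savitch's theorem, $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{savitch}. Bisection therefore finds this time in polynomial space, and $j=k+O(1)$ suffices.

If $m=0$, the bounded solution of a fixed polynomial differential equation on $[0,T]$ can be computed to $k$ digits in polynomial time \cite{bgp}. Bisection and $\dot\phi\ge\gamma$ then give $\tau(x)$.
\end{proof}

\subsection*{Counter machines and monotone curves}
The last two proofs share a construction.

A \emph{counter machine} is a finite directed graph with two distinct vertices called start and halt, together with $\nu$ nonnegative integer counters. Each edge does one of four things: nothing, incrementing counter $j$, decrementing counter $j$ if it is positive, or requiring counter $j$ to be zero. The machine \emph{halts on $n$} if a legal run from start, with counters $(n,0,\dots,0)$, reaches halt. From here on, $n$ denotes this input. By subdividing edges, we assume that there are no loops and that at most one edge joins any two vertices, in either direction.

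A Turing machine that uses time $N'$ and space $S$, including its input, is simulated by a counter machine in $N'2^{O(S)}$ steps. The input word is coded by the binary digits of $n$ \cite{minsky,fmr}. We fix one counter machine which, depending on a tag in its input, either runs a universal Turing machine or halts exactly on true quantified Boolean formulas. Its halting set is undecidable. On true formulas, it halts within $2^{\operatorname{poly}(\log n)}$ steps. All constants below depend only on this machine.

Attach to each vertex $v$ a \emph{register} $y^v\in\R^{\nu+1}$, with entries indexed by $0,\dots,\nu$. Entry $0$ holds the unit in which the counters are measured. Let $E_{j0}$ be the matrix unit. Attach to each edge $e$ two matrices:
\[
(P_e,Q_e)=\begin{cases}(I,I)&\text{no operation},\\(I,I+E_{j0})&\text{increment of }j,\\(I+E_{j0},I)&\text{decrement of }j,\\(I,I)\text{ with column $j$ deleted from both}&\text{zero test of }j.\end{cases}
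\]

Each column of each edge is a \emph{mode}. Number these modes $2,\dots,M$, and let mode $1$ load the input. For $X\in\R^M$, let $X^e$ be the block belonging to $e$. Put $a=1/(n+1)$, and define
\[
y^v=\mathbf 1_{v=\mathrm{start}}\,X_1\,(a,1-a,0,\dots,0)-\sum_{e\text{ leaves }v}P_eX^e+\sum_{e\text{ enters }v}Q_eX^e.
\]
Let $G_1=(X_2+\dots+X_M)^2$. For a mode $i$ of an edge $e$, let $G_i=\sum_{v\notin e}|y^v|^2$.

A \emph{monotone curve} is a componentwise nondecreasing Lipschitz curve $X$ starting at $0$. At its endpoint, define
\[
Z=\sum_i\int G_i\,dX_i,\qquad R=\sum_{v\ne\mathrm{halt}}|y^v|^2,\qquad L=\sum_iX_i,\qquad u=aX_1.
\]

\begin{lemma}\label{machine}
There is a rational $\kappa_0>0$ with the following properties.
\begin{enumerate}
\item If the machine halts on $n$ in $N$ steps, then some monotone curve $X^\star$ has $X_1=1$, $Z=R=0$ and $L\le3N^2$. It consists of at most $CN$ segments, each parallel to a coordinate axis.
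\item If the machine does not halt on $n$, then every monotone curve satisfies
\[
W:=\kappa_0u^6-L^3Z-L^4R\le0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, first raise $X_1$ to $1$. The start register becomes $a(1,n,0,\dots,0)$. For each edge $e$ of the run, legality gives a vector $g\ge0$ such that $P_eg$ equals the current register. Increase $X^e$ by $g$, one mode at a time. This empties the current register and writes $a(1,\text{new counters})$ into the next one. All other registers are zero meanwhile, so $Z=R=0$. Finally, $|g|_1\le1+N$, so $L\le1+N(1+N)\le3N^2$.

For item 2, note that $W$ is homogeneous of degree six under scaling of the curve. So we may assume that $L=1$. Suppose that $W>0$, with $\kappa_0\le1$ to be chosen small, and put $\delta=\kappa_0^{1/3}u^2$. Then $0<u\le1$, $Z<\delta^3$ and $R<\delta^2$.

\emph{Step 1: removing violations.} The increments of the $X_i$ made while $G_i>\delta^2$ total at most $\delta$. Let $t_0$ be the last time at which $X_2+\dots+X_M\le\delta$. After $t_0$ we have $G_1>\delta^2$, so $X_1$ grows by at most $\delta$.

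Modify the curve as follows. Perform all loading by time $t_0$. For each $i\ge2$, delete the increments made before $t_0$ or while $G_i>\delta^2$. From $t_0$ on, this changes the registers by at most $C\delta$.

For a suitable $\eta=C\delta$, call a modified register \emph{occupied} if $|y^v|_1>\eta$. The modified curve has these properties:
\begin{enumerate}
\item[(a)] At $t_0$, the start register equals $u(1,n,0,\dots,0)$ and all others vanish.
\item[(b)] Almost everywhere, $X^e$ increases only if no register outside $e$ is occupied.
\item[(c)] At the final time, no register other than halt is occupied.
\item[(d)] At all times $\sum_vy^v_0=u$, since $P_e$ and $Q_e$ have the same row $0$.
\end{enumerate}
Three registers are never occupied simultaneously. Indeed, this condition is open and fails at $t_0$, and by (b) nothing moves while it holds.

\emph{Step 2: following the run.} For $0\le l\le3/u$, we construct increasing times $t_l$ and a legal run with vertices $v_l$ and counter vectors $n^l$. At time $t_l$, only $v_l$ will be occupied, and
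\begin{equation}\label{induction}
|y^{v_l}(t_l)-u(1,n^l)|_1\le C'l\eta.
\end{equation}
For $l=0$, this is (a). Assume it for some $l$ with $l+1\le3/u$, and write $v=v_l$. The constants in the $O(\eta)$ terms below do not depend on $l$ or $C'$.

The machine does not halt, so $v\ne\mathrm{halt}$. By (c), there is a first time $t_{l+1}>t_l$ at which $v$ is unoccupied. Until then, only edges incident to $v$ move. Each neighbouring register is therefore changed by exactly one edge, and all other registers except $y^v$ are constant.

At most one neighbour is occupied at $t_{l+1}$, since otherwise three registers would be occupied just before. For small $\kappa_0$, property (d) shows that exactly one neighbour $v'$ is occupied, and that $y^{v'}_0=u+O(\eta)$. This entry has grown, so the edge $e$ joining the two vertices points from $v$ to $v'$.

Every other neighbour is unoccupied at both $t_l$ and $t_{l+1}$. All matrix columns are nonnegative with sum at least one. So each other edge incident to $v$ has moved by at most $2\eta$ in the $\ell^1$ norm. With $g\ge0$ the increment of $X^e$, we obtain
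\[
P_eg=y^v(t_l)+O(\eta),\qquad y^{v'}(t_{l+1})=Q_eg+O(\eta),\qquad g_0=u+O(\eta).
\]
Thus, up to an additional error $O(\eta)$, each counter entry is copied, increased by $u$ or decreased by $u$, as $e$ prescribes. This gives \eqref{induction} for $l+1$, for a suitable fixed $C'$.

It remains to check that $e$ is legal. For a zero test, the first relation gives $un^l_j\le(C'l+C)\eta$. For a decrement, $g_j\ge0$ gives $u(n^l_j-1)\ge-(C'l+C)\eta$. Since $l\le3/u$ and $\eta=C\kappa_0^{1/3}u^2$, we have $(C'l+C)\eta<u$ for small $\kappa_0$. As $n^l_j$ is an integer, it is zero in the first case and positive in the second.

Each step increases $\sum_iX_i$ by at least $g_0\ge u/2$. After $\lfloor2/u\rfloor+1\le3/u$ steps, this contradicts $L=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
\emph{Step 1: the system.} The states are $\theta,\omega,s,a,X_1,\dots,X_M,Z$ and an output $o$. They satisfy
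\begin{gather*}
\dot\theta=1,\qquad\dot\omega=s,\qquad\dot s=d,\qquad\dot a=0,\qquad
\dot X_i=\theta^{2M+1}\prod_{\substack{0\le j\le M\\j\ne i}}(s-j\omega)^2,\\
\dot Z=\sum_iG_i\dot X_i,\qquad\dot o=\upsilon-\kappa_1\dot W.
\end{gather*}
Here $W$ is the polynomial in $(a,X,Z)$ from Lemma \ref{machine}. Derivatives on the right-hand sides stand for their polynomial expressions. The feedback $\upsilon$ is minus the sampled value of $o$, and $\phi=\varepsilon_o-1$.

Let $K$ be the segment on which $a\in[0,1]$, $o=1$ and all other states vanish. Let $T=2$. The system is triangular, so its solutions from $K$ are uniformly bounded on $[0,2]$. Choose a rational $\kappa_1>0$ such that $\kappa_1|\dot W|\le1/2$ along them. Then
\[
\phi(\xi(t))=t-1+\kappa_1W(t),\qquad\tfrac12\le\dot\phi\le\tfrac32,
\]
so the system is regular. Let $x_n\in K$ be the point with $a=1/(n+1)$.

\emph{Step 2: the machine does not halt.} Every disturbance generates a monotone curve $X$, so $W\le0$ by Lemma \ref{machine}. The choice $d=0$ gives $W=0$. Hence $\tau(x_n)=1$.

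\emph{Step 3: the machine halts in $N$ steps.} Let $\omega_0>0$ be small compared with $1/N$, and put $H=\omega_0^{2M}$.

Apply $d=1$ and then $d=-1$, each for time $\sqrt{\omega_0}$. This brings $(\omega,s)$ to $(\omega_0,0)$. Meanwhile $\theta$ and all $|s-j\omega|$ are $O(\sqrt{\omega_0})$, so $X$ grows by at most $C\omega_0H$. Then wait until $t=1/2$. While $s=0$, all $\dot X_i$ vanish.

During the next $1/(2M)$ time units we keep $0\le s/\omega\le M$. Then $\omega_0\le\omega\le2\omega_0$, and all $\dot X_i$ are at most $CH$. Moreover,
\[
\frac{d}{dt}\Big(\frac s\omega\Big)=\frac{d(t)}\omega-\Big(\frac s\omega\Big)^2.
\]
So $d=\pm1$ moves $s/\omega$ between any two integers of $[0,M]$ in time at most $C\omega_0$. The admissible input $d=i^2\omega$ holds it at $i$. While it is held at $i\ge1$, only $X_i$ increases, at a rate of at least $H/C$.

Use these holds to produce, in order, the increments of $\rho X^\star$, where $\rho=\kappa_2H/N^2$. Then return to $s=0$ and stay there. The holds take total time at most $C\kappa_2$, and the transitions at most $CN\omega_0$. For small $\kappa_2$ and $N\omega_0$, this fits into the available time.

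The unplanned increments of $X$ total at most $B=CN\omega_0H$, and $L\le CH$. During planned increments of $X_i$ we have $G_i\le CB^2$. At all times $G_i\le CH^2$. Hence, at $t=1$,
\[
Z\le CH^2B,\qquad R\le CB^2,\qquad u\ge a\rho,
\]
and so
\[
W(1)\ge H^6\big(\kappa_0\kappa_2^6a^6N^{-12}-CN\omega_0\big).
\]
Take $\omega_0=\kappa_3a^6N^{-13}$ with $\kappa_3$ small. Then $W(1)\ge(n+N+2)^{-C}$. Since $\dot\phi\le3/2$,
\begin{equation}\label{gap}
\tau(x_n)\le1-(n+N+2)^{-C}.
\end{equation}

\emph{Step 4: conclusion.} Each of the statements $\tau(x_n)=1$ and $\tau(x_n)\ge1$ holds exactly when the machine does not halt on $n$. This proves item 1.

If $n$ codes a true quantified Boolean formula, the gap in \eqref{gap} is at least $2^{-\operatorname{poly}(\log n)}$. For a false formula, $\tau(x_n)=1$. Thus polynomially many digits of $\tau(x_n)$ decide a PSPACE-complete problem, which proves item 2.
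\end{proof}

\begin{proof}[Proof of Theorem \ref{third}]
Take $m_0=M$, and put $X_i=\int d_i$ for $i\le M$. For $0<\rho\le1$, consider
\[
E=Z+R+(X_1-\rho)^2\in\Pol_3
\]
at $t=1$. Then $\min_dE=\rho^2-S_3(c,1)$, where $c$ is a fixed polynomial function of $(a,\rho)$ with rational coefficients.

If the machine halts on $n$ within $N$ steps and $\rho\le1/(3N^2)$, then $\rho X^\star$ can be traversed in unit time. So $\min_dE=0$.

If the machine does not halt, then either $X_1<\rho/2$, or Lemma \ref{machine} applies with $u\ge a\rho/2$ and $L\le M$. In both cases $E\ge(a\rho)^6/C$.

For quantified Boolean formulas we may take $\rho=2^{-\operatorname{poly}(\log n)}$. Hence evaluating $S_3(\cdot,1)$ on a bounded set is PSPACE-hard. By \eqref{scale}, we may assume that this set is the unit ball.

For system \eqref{free}, the point $x_r$ in \eqref{recover} can be written down directly from $c$ and $r$. If $\mu$ has order three, the first quotient in \eqref{recover} is within $Cr$ of $S_3(c,1)$. Take $r=2^{-k}$ and evaluate $\mu$ to $4k$ digits. This gives $S_3(c,1)$ within $C2^{-k}$ in polynomial time, so $\mathrm{P}=\mathrm{PSPACE}$.
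\end{proof}

\end{document}
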